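# Information capacity of recurrent networks with binary synapses: removing spurious states by adding connections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Palm and Sommer found that the clipped Hebb rule stores $\frac12\ln 2\approx0.347$ bits per synapse when the fixed points of activity $k$ must identify the random memory states. We prove that the same network, with a symmetric 0/1 matrix and threshold $k$, can store 0.462 bits per synapse. No symmetric 0/1 matrix can exceed $1/2$. Without symmetry we reach 0.59. If each neuron has a self-coupling of strength $k$, the optimal capacities are exactly $1/2$ with symmetry and 1 without it. Our constructions have logarithmic activity, leave no spurious fixed point of activity $k$, and lose a vanishing fraction of the memory states. The storing process is non-local, and we make no claim about its efficiency or about basins of attraction.

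## 1. Introduction

Must a network with binary synapses give up half of its capacity in order to be free of spurious states? For the clipped Hebb rule, Palm and Sommer [1] obtained a pattern capacity of $\ln2$ bits per synapse, which asks only that the memory states be stable. Their information capacity, which also asks that other states be unstable, is $\frac12\ln2$. We show that a better storing process recovers much of the difference.

A false state is rejected if one of its active neurons switches off or if a silent neuron switches on. The second mechanism appears in formula (4.3) of [1] but contributes nothing there. Under Hebbian learning a silent neuron fires about as often on a stored state as on an unstored one, so it must almost never fire.

We separate these two probabilities. Synapses are added to the clipped Hebb matrix until a random state excites, on average, of the order of $(\ln n)^2$ silent neurons. The added synapses are selected so that almost every memory state excites none. Each neuron therefore has to solve a random constraint satisfaction problem close to its threshold. The main difficulty is to make these solutions reject *every* false state, particularly when symmetry ties them together.

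Section 2 states the results, section 3 describes the storing process, and section 4 calculates the errors and capacities. Earlier work is discussed in section 5. The appendices prove three propositions used on the way.

### 1.1. The model

We identify a state of the $n$ neurons with its set of active neurons. Let $\mathcal M_k$ be the family of $k$-element sets. The memory states $\xi^1,\dots,\xi^M$ are independent and uniform in $\mathcal M_k$, and $\mathcal S$ is the set they form. The update is
$$x\mapsto x'=\Big\{j:\sum_{i\in x}c_{ij}\ge k\Big\},\qquad c_{ij}\in\{0,1\}\quad(i\ne j),$$
and $\mathcal F=\{x\in\mathcal M_k:x'=x\}$.

Put $N(j)=\{i\ne j:c_{ij}=1\}$. Neuron $j$ *covers* $x$ if $x\subseteq N(j)$. A state is a *clique* if $c_{ij}=1$ for all distinct $i,j$ in it. We consider two choices of the diagonal.

- If $c_{jj}=1$, as for the clipped Hebb rule, then $\mathcal F$ consists of the uncovered $k$-cliques.
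- If $c_{jj}=k$, then $\mathcal F$ consists of all uncovered $k$-sets.

In each case the matrix may be symmetric or general, which gives four classes of networks.

We write $\mathrm{ld}=\log_2$, $L=\ln n$ and $h(p)=-p\ln p-(1-p)\ln(1-p)$. The letter $c$ without indices denotes small positive constants, and $n$ is always large.

## 2. Capacities and quality criteria

Let $I$ denote Shannon entropy in bits. Following [1], the *information capacity* of a class is the supremum of $\lim I(\mathcal S)/n^2$ over all $k=o(n)$, all $M$ and all storing processes, possibly randomized, for which
$$I(\mathcal S\mid\mathcal F)/n^2\to0.\tag{2.1}$$
As in [1], we divide by $n^2$ for symmetric matrices too.

**Theorem 1.** *The information capacities $C$ of the four classes satisfy the following.*

| | symmetric | general |
|---|---|---|
| $c_{jj}=1$ | $0.462\le C\le 1/2$ | $0.59\le C\le1$ |
| $c_{jj}=k$ | $C=1/2$ | $C=1$ |

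The upper bounds count matrices. All four lower bounds come from one construction. Fix $\lambda>0$ and $0<q<1$, and put
$$k=\Big\lfloor\frac{\ln n}{\ln(1/q)}\Big\rfloor,\qquad M=\Big\lfloor\frac{\lambda n^2}{k(k-1)}\Big\rfloor.\tag{2.2}$$
Let $q_0=1-e^{-\lambda}$ if $c_{jj}=1$, and $q_0=0$ if $c_{jj}=k$. Assume $q>q_0$ and define
$$\rho=\frac{q-q_0}{1-q_0},\qquad H=(1-q_0)h(\rho).$$
Thus $q_0$ is the initial density of synapses, $q$ the intended density, and $H$ the entropy per synapse available for choosing the additions. Let $s=1/2$ in the symmetric classes and $s=1$ in the general ones. Finally, let
$$r=\begin{cases}q&\text{symmetric, }c_{jj}=1,\\ q_0+(1-q_0)\rho^2&\text{general, }c_{jj}=1,\\ 1&c_{jj}=k.\end{cases}$$

**Theorem 2.** *With these parameters, suppose that*
$$\lambda\ln(\sqrt r/q)<sH.\tag{2.3}$$
*Then the class admits a randomized storing process such that*
$$\mathcal F\subseteq\mathcal S\ \text{ always},\qquad \mathbb E|\mathcal F|=(1-o(1))M.\tag{2.4}$$
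*If $c_{jj}=1$, the matrix contains every synapse of the clipped Hebb matrix.*

In the notation of [1], (2.4) gives $p_{\rm ss}=0$ and $p_{\rm um}\to0$.

## 3. The storing process

### 3.1. A single neuron

The input set $T$ of a neuron should contain few memory states and otherwise behave like a set of independently chosen inputs. The next proposition, proved in appendix 1, provides such a set.

A *subcube* is an event prescribing, for certain $i$, whether $i\in T$. Given $\eta>0$, a $k$-set $\xi$ is *near* a set $x$ if $|\xi\cap x|\ge\eta k$.

**Proposition 1.** *Fix $\alpha\in(0,1/2)$, $\kappa>0$, a sufficiently small $\eta>0$ and an integer $K$. Let $k\sim\kappa L$, and let $\xi^1,\dots,\xi^M$, with $M\le n^2$, be independent uniform $k$-subsets of an $n$-set $V$.*

*Let $P$ be the law of a set $T\subseteq V$ that contains each $i$ independently with a given probability $p_i$. Suppose that at least $\alpha n$ coordinates, called free, have $p_i\in[\alpha,1-\alpha]$, and that the others have $p_i\in\{0,1\}$. Put $\bar p=\frac1n\sum p_i$ and $\delta=\bar p^{\,k}$, and assume*
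$$M\delta\le\sum_ih(p_i)-\alpha n.\tag{3.1}$$
*Then there is a law $Q$ for $T$, depending on the memory states, such that*

*(a) $Q(i\in T)=p_i$ for all $i$ and every choice of memory states;*

*(b) $\mathbb E\sum_\mu Q(\xi^\mu\subseteq T)\le n^{1-c}$.*

*Moreover, with probability at least $1-n^{-2}$,*

*(c) $Q(A)\le2P(A)+\exp(-L^{5/2})$ for every subcube $A$;*

*(d) every $k$-set $x$ with at most $K$ near memory states satisfies*
$$Q(x\subseteq T)\ge(1-1/L)\,P(T\text{ contains }x\text{ but no memory state near }x).$$

### 3.2. The densities of synapses

By (2.3) we can fix $0<\Lambda<H$ and $\tau$ such that
$$\lambda\ln(\sqrt r/q)<s(1-\tau^2)\Lambda,\tag{3.2}$$
with $0<\tau<1$ in the symmetric classes and $\tau=0$ otherwise. Let $V_1=\{j\le(1-\tau)n\}$, and let $V_2$ contain the remaining neurons.

The neurons of $V_1$ will choose their inputs in increasing order. Under symmetry, neuron $j$ can choose only its synapses with later neurons. For $j\in V_1$ we therefore put $\Lambda_j=\Lambda(1-j/n)$ in the symmetric classes and $\Lambda_j=\Lambda$ otherwise. Define $\hat\Lambda$ and $\hat q$ by
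$$\sum_{j\in V_1}\Lambda_j\ln(\Lambda_j/\hat\Lambda)=0,\qquad M\hat q^{\,k}=\hat\Lambda n,$$
and set
$$q_{ij}=q_{ji}=\begin{cases}\hat q&i,j\in V_1,\\ \hat q\,(\Lambda_j/\hat\Lambda)^{1/(\tau k)}&i\in V_2,\ j\in V_1,\\ q_0&i,j\in V_2.\end{cases}$$
Outside $V_2\times V_2$ we have $q_{ij}\to q$ uniformly. Expanding to first order in $1/k$ gives
$$M\Big(\frac1n\sum_iq_{ij}\Big)^k=(1+o(1))\Lambda_jn\qquad(j\in V_1).\tag{3.3}$$

These densities prevent a false state from escaping by favouring early or late neurons. For a set $X$ put
$$\nu(X)=\sum_{j\in V_1\setminus X}\ \prod_{i\in X}q_{ij}.$$
Uniformly over $x\in\mathcal M_k$ we have $\nu(x)=O(k^2)$ and
$$\nu(x)\ge\nu-o(1),\qquad \nu:=\frac nM\sum_{j\in V_1}\Lambda_j\sim\frac{s(1-\tau^2)\Lambda}{\lambda}\,k^2.\tag{3.4}$$
This is immediate in the general classes. In the symmetric ones let $\theta=|x\cap V_2|/(\tau k)$. The $j$th term of $\nu(x)$ is
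$$\frac nM\Lambda_j(\Lambda_j/\hat\Lambda)^{\theta-1}\ge\frac nM\Lambda_j\big[1+(\theta-1)\ln(\Lambda_j/\hat\Lambda)\big].$$
The right sides sum to $\nu$ over $V_1$. Both sides are $O(k^2/n)$, so omitting $j\in x$ costs $o(1)$.

### 3.3. Choice of the matrix

If $c_{jj}=1$, let $G_0$ be the clipped Hebb graph, which joins two neurons when some memory state contains both. If $c_{jj}=k$, let $G_0$ be empty. Put
$$\pi_{ij}=1\quad(ij\in G_0),\qquad\pi_{ij}=\rho_{ij}:=\frac{q_{ij}-q_0}{1-q_0}\quad(ij\notin G_0).$$
In the *reference network*, given the memory states, synapses are present independently with probabilities $\pi_{ij}$. Under symmetry there is one choice per unordered pair. We denote this conditional law by $\Pr^*$.

The actual network is built in steps $j\in V_1$, taken in increasing order.

1. Let $p_i=\pi_{ij}$ for $i\ne j$. In the symmetric classes, for $i<j$, replace $p_i$ by the value $c_{ij}$ already chosen.
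2. Apply proposition 1 on the other $n-1$ neurons, with this vector and the memory states not containing $j$. Draw $N(j)$ from $Q$. If the hypotheses fail, draw it from $P$.

Within $V_2$ we keep just $G_0$. A step *succeeds* if the hypotheses and the conclusions (c) and (d) hold.

The constant $\alpha$ is fixed in section 4.1. We then take $\eta$ small enough for proposition 1 and for $(\rho/2)^{-\eta k}\le n^{1/4}$, and set $K=\lceil3/\eta\rceil$. By (a), coordinates with $p_i\in\{0,1\}$ are respected. Hence the matrix contains $G_0$ and is symmetric when required.

## 4. Calculation of errors and capacities

With probability $1-o(1)$ the memory states have the following properties.

- **(S1)** Any two share at most four neurons.
- **(S2)** Each neuron lies in $(1+O(n^{-1/3}))Mk/n$ of them, and each pair of neurons in at most $L$.

Indeed, (S1) fails with probability at most $M^2k^5(k/n)^5$. By binomial tail bounds, (S2) fails with probability $n^{-\omega(1)}$.

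Under (S1), a set of at most $2k$ neurons has fewer than $K$ near memory states. Otherwise it would have at least $K\eta k-4K^2>2k$ elements.

### 4.1. Unstable memory states

We first check the independence needed for proposition 1. In the symmetric classes, $c_{ij}$ with $i<j$ and $i\in V_1$ is chosen at step $i$. By (a), it equals 1 with probability exactly $\pi_{ij}$, whatever happened before. Given all memory states, these entries of column $j$ are therefore independent, and their law depends only on the memory states containing $j$.

Now condition on the memory states containing $j$ and on the vector $p$ of step $j$. By the preceding observation, the other memory states remain independent and uniform among the $k$-sets avoiding $j$. For $j\in V_2$ the same holds with $N(j)$ in place of $p$. In the general classes the assertion is immediate.

Next we verify (3.1). Suppose $G_0$ is the clipped Hebb graph, and condition on a number of memory states containing $j$ as in (S2). Each $i$ is then joined to $j$ with probability $q_0+O(n^{-1/3})$. Changing one of these $O(n/k)$ states changes at most $2k$ such edges.

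Apply the bounded differences inequality to these states, and Hoeffding's inequality to the earlier entries of column $j$. In all classes, except with probability $n^{-\omega(1)}$, we obtain
$$\sum_ip_i=\sum_iq_{ij}+O(n^{2/3}),\qquad\sum_ih(p_i)=\frac H\Lambda\Lambda_jn+o(n).$$
Since $\Lambda<H$ and $\Lambda_j$ is bounded away from zero, (3.3) shows that the hypotheses of proposition 1 hold for a small fixed $\alpha$. Thus all steps succeed with probability $1-o(1)$. By (b), each $j\in V_1$ covers at most $n^{1-c}$ memory states in expectation.

For $j\in V_2$ the same concentration gives $|N(j)|/n=(1-\tau)q+\tau q_0+o(1)$. This is bounded away from $q$ from below, and $q^k=O(1/n)$. So $j$ again covers at most $n^{1-c}$ memory states in expectation.

When $c_{jj}=1$, all memory states are cliques. In every class, therefore,
$$\mathbb E\,|\{\mu:\xi^\mu\notin\mathcal F\}|\le n^{2-c}=o(M).\tag{4.1}$$

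### 4.2. Spurious states

Two facts about the reference network are proved in appendix 2.

**Proposition 2.** *With probability $1-o(1)$, uniformly over sets $X$ with $k\le|X|\le2k$,*
$$\sum_{j\in V_1\setminus X}\ \prod_{i\in X}\pi_{ij}=\nu(X)+o(k^2).$$

Call $x\in\mathcal M_k$ a *candidate* if it is a clique or if $c_{jj}=k$.

**Proposition 3.** *With probability $1-o(1)$,*
$$\sum_{x\in\mathcal M_k}{\Pr}^*(x\text{ is a candidate})\le\exp\big[k^2\ln(\sqrt r/q)+o(k^2)\big].$$

Fix memory states satisfying (S1) and both conclusions, and fix $x\in\mathcal M_k\setminus\mathcal S$. Let $X$ be the union of $x$ and its near memory states, so that $|X|=O(k)$. Give each $j\in V_1\setminus X$ an independent coin with heads probability $1-1/L$. Let $A_j$ be the event that the coin shows heads and that $N(j)$ contains $x$ but no memory state near $x$.

We compare the two networks one step at a time. In the $t$th intermediate network, steps $1,\dots,t$ are the actual ones and all remaining synapses are drawn as in the reference network. Let $f_t$ be the probability, in this network, that

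- the first $t$ steps succeed and $x$ is a candidate;
- no $j\le t$ in $V_1\setminus X$ covers $x$;
- no $A_j$ with $j>t$ occurs.

To compare $f_j$ with $f_{j-1}$, condition on the earlier steps, the later independent synapses and the later coins. Whether step $j$ succeeds is then determined. If it fails, the contribution to $f_j$ is zero. If it succeeds, there are two cases.

If $j\notin X$, only the condition belonging to $j$ itself involves $N(j)$. By (d), the $Q$-probability of not covering $x$ is at most the probability under $P$ that $A_j$ fails. Hence $f_j\le f_{j-1}$.

If $j\in X$, the condition belonging to any $j'\notin X$ depends on $N(j)$ at most through the coordinate $j'$. The candidate condition at most prescribes some further coordinates. The allowed sets $N(j)$ thus form a subcube, or there are none. By (c), $f_j\le2f_{j-1}+\exp(-L^{5/2})$.

In the reference network, the events $A_j$ and the candidate event depend on disjoint sets of synapses. Consequently
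$$\Pr(x\in\mathcal F,\text{ all steps succeed})\le2^{|X|}\Big[{\Pr}^*(x\text{ is a candidate})\,e^{-\sum_j\Pr^*(A_j)}+e^{-L^{5/2}}\Big].\tag{4.2}$$

Let $q_1=(1+q)/2$, which bounds all $q_{ij}$, and let $D(x)=\min_\mu|\xi^\mu\setminus x|\ge1$. By (S1), at most one memory state has $|\xi^\mu\setminus x|\le k/3$. Omitting $O(k)$ neurons changes the sums in proposition 2 by $O(k)$. That proposition and (3.4) therefore give
$$\sum_j{\Pr}^*(A_j)\ge\nu(x)-\sum_{\xi^\mu\text{ near }x}\nu(x\cup\xi^\mu)-o(k^2)\ge\big(1-q_1^{D(x)}\big)\nu-o(k^2).$$

We now sum (4.2) over $x\notin\mathcal S$.

- There are $e^{o(k^2)}$ states with $D(x)\le\sqrt k$. Together they contribute at most $\exp[-(1-q_1)\nu+o(k^2)]$.
- By proposition 3, the other states contribute at most $\exp[k^2\ln(\sqrt r/q)-\nu+o(k^2)]$.
- The additive errors total at most $n^k2^{O(k)}e^{-L^{5/2}}$.

All three quantities tend to zero, the second by (3.2) and (3.4). Thus $\mathcal F\subseteq\mathcal S$ with probability $1-o(1)$.

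In the exceptional case, the storing process sets all off-diagonal entries to 1, which makes $\mathcal F$ empty. Together with (4.1) and (S1), this proves theorem 2. □

### 4.3. The capacity values

For the parameters (2.2),
$$I(\mathcal S)\sim M\,\mathrm{ld}\binom nk\sim n^2\lambda\,\mathrm{ld}(1/q).$$
Under (2.4), listing the missing states takes $o(n^2)$ bits on average, so (2.1) holds. Take $q=1/2$, so that the stored information is $\lambda$ bits per synapse.

- *Symmetric, $c_{jj}=1$.* Condition (2.3) reads $\lambda\ln2<e^{-\lambda}h(e^\lambda/2)$. At $\lambda=0.462$ the left side is below $0.3203$ and the right side exceeds $0.3207$.
- *General, $c_{jj}=1$.* At $\lambda=0.59$ we have $\rho\approx0.0980$ and $r\approx0.4510$. The left side of (2.3) is below $0.175$ and the right side exceeds $0.177$.
- *$c_{jj}=k$.* Condition (2.3) reads $\lambda<s$.

Conversely, $\mathcal F$ is determined by the $sn(n-1)$ binary entries that specify the matrix. Hence, for every $k$ and every storing process satisfying (2.1),
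$$I(\mathcal S)\le I(\mathcal F)+I(\mathcal S\mid\mathcal F)\le sn^2+o(n^2).$$
This proves theorem 1. □

## 5. Discussion

### 5.1. Capacity results

The clipped Hebb rule goes back to Willshaw *et al* [2], and the value $\frac12\ln2$ to Palm [3] and to [1]. It is still the theoretical value quoted for this rule in the recent comparison [4]. We know of no larger published value for binary synapses under criterion (2.1). Rigorous analyses of sparse networks [5, 6] concern prescribed Hebbian rules and treat stability, error correction, or the acceptance of a single random false state.

In the very class of networks used for the clipped rule in [1], theorem 1 closes three quarters of the gap between $\frac12\ln2$ and the ceiling $1/2$. In the language of graphs, about $0.462\,n^2/(\mathrm{ld}\,n)^2$ random sets of size $k=\lfloor\mathrm{ld}\,n\rfloor$ are, with high probability and after discarding a vanishing fraction, exactly the maximal cliques of size $k$ of some graph on $n$ vertices. Since $0.59>1/2$, the theorem also proves that symmetry strictly lowers the optimal capacity.

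### 5.2. Related methods

Correcting a Hebbian matrix to suppress spurious states is the idea of unlearning [7]. The closest precursor of our mechanism is the satisfiability filter of Weaver *et al* [8]. It hashes keys to clauses, stores several satisfying assignments, and uses each assignment as a test that all keys pass. In this way it improves on the efficiency $\ln2$ of Bloom filters.

Our input sets $N(j)$ play the role of those assignments. Here, however, there is no hashing, and every false state has to be rejected. The tests also share their entries with the Hebbian matrix and, under symmetry, with each other.

Appendix 1 extends the weighting idea of Achlioptas and Peres [9], who cancel the first-order correlation between solutions of a random formula. We cancel all orders below a large constant and estimate moments of growing order. Clauses of logarithmic length were treated with the second moment by Frieze and Wormald [10].

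### 5.3. Limits of the results

For $c_{jj}=1$ we have not determined the exact optimum. Like [1], we examine only fixed points in $\mathcal M_k$, so the results concern recognition and do not establish retrieval from a noisy cue. The law $Q$ is explicit, but we have no efficient way to sample from it.

## Appendix 1

We prove proposition 1. Put $\varepsilon=L^{-4}$, $\sigma_i=\sigma_i(T)=1[i\in T]-p_i$ and $p^A=\prod_{i\in A}p_i$, and define $\sigma^A$ likewise. Only sets $T$ in the support of $P$ are considered, so $\sigma_i=0$ unless $i$ is free.

The average over one uniform $k$-set is written $\mathbb E_\xi$. We use Maclaurin's inequality: $\mathbb E_\xi\prod_{i\in\xi}v_i\le(\frac1n\sum v_i)^k$ for $v_i\ge0$.

**(i) The weights.** Call $\xi$ *regular* if it has at least $2\eta k$ free elements. Halving $p_i$ at the free coordinates and applying Maclaurin's inequality gives
$$\mathbb E_\xi[p^\xi;\ \xi\text{ not regular}]\le\delta\,[4^\eta(1-\alpha^2/2)]^k.\tag{A1}$$
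Take $\eta$ so small that the last bracket is below 1. Define $\gamma\in(0,1/2)$ by $h(\gamma)=\alpha/2$. Choose $b\in(0,1/2)$ such that $\beta=n^{-b}$ exceeds each of
$$[4^\eta(1-\alpha^2/2)]^k,\qquad(1-\alpha/2)^{\eta k},\qquad(1-\gamma/3)^k.$$
Put $\Delta=n^{-b/6}$ and $d=\lceil30/b\rceil$.

Let $x$ be a fixed $k$-set or the empty set. Call $\xi$ *retained* if it is regular and not near $x$. The fraction of $k$-sets near $x$ is at most $2^k(k/n)^{\eta k}\le n^{-5}$. For retained $\xi$, split $1[\xi\subseteq T]=\ell+g$, where
$$\ell(\xi,T)=\sum_{A\subseteq\xi,\,|A|<d}\sigma^Ap^{\xi\setminus A},\qquad g(\xi,T)=\sum_{A\subseteq\xi,\,|A|\ge d}\sigma^Ap^{\xi\setminus A}.$$
For all other $\xi$ put $\ell=g=0$.

A retained $\xi$ satisfies $|\ell|\le(k/\alpha)^dp^\xi\le\beta$. If it lies in $T$, then $1-g=\ell\in[0,\beta]$. Otherwise $|g|\le\beta$. In all cases $|g|\le1$ and $0\le1-g\le1+\beta$.

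Let $\mathcal T$ consist of the sets with
$$\Big|\sum_i\sigma_i\Big|\le n^{2/3},\qquad P(T)\le\exp\Big[-\sum_ih(p_i)+n^{2/3}\Big].$$
Hoeffding's inequality gives $P(\mathcal T^c)\le\exp(-cn^{1/3})$. Our weight is
$$w_x(T)=1[T\in\mathcal T]\prod_\mu\big(1-g(\xi^\mu,T)\big).$$

Its moments involve tuples $(T_1,\dots,T_m)\in\mathcal T^m$ with $m\le L^{10}$. Write $w_a=w_x(T_a)$, $g_a=g(\xi,T_a)$, $\ell_a=\ell(\xi,T_a)$ and $g_B=\prod_{a\in B}g_a$. Whenever $0\le1-u_a\le1+\beta$, we have for every $t\ge1$
$$\Big|\prod_a(1-u_a)-\sum_{|B|<t}(-1)^{|B|}u_B\Big|\le2\sum_{|B|=t}|u_B|.\tag{A2}$$
To see this, group the omitted terms by their first $t$ indices $B$. Each group sums to $\pm u_B\prod_{a>\max B}(1-u_a)$, and $(1+\beta)^m\le2$.

**(ii) Balanced tuples.** Call a tuple *balanced* if
$$\Big|\sum_ip_i^{\,u}\prod_{a\in A}\sigma_i(T_a)\Big|\le\Delta n$$
for all nonempty $A\subseteq\{1,\dots,m\}$ and all integers $0\le u\le m$. We claim that then
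$$|\mathbb E_\xi g_B|\le n^{-4}\quad(1\le|B|<d),\qquad\mathbb E_\xi|g_B|\le(2\beta)^{|B|}\quad(|B|\le\sqrt L).\tag{A3}$$

For the first bound, sample at most $k$ free coordinates $i_1,i_2,\dots$ without replacement. Let $e_u$ be the supremum of $|\mathbb E\prod_lv_l(i_l)|$ over functions with $|v_l|\le1$, at least $u$ of which have a sum of modulus at most $\Delta n$ over the free coordinates.

Average one such function given the other sampled points. Its full sum gives one term. Each excluded point gives a term in which two of the functions are merged. Hence
$$e_u\le\frac{2\Delta}\alpha e_{u-1}+\frac{2k}{\alpha n}e_{u-2},$$
with $e_u\le1$ for $u\le0$. By induction, $e_u\le(4\Delta/\alpha)^u$.

Now take $x=\emptyset$ and list $\xi$ in random order. Condition on its non-free elements and their positions, which decides regularity. Expand each $g_a$ in $g_B$. Every term has $\sigma$-factors at some number $u\ge d$ of positions, and there are at most $(k2^{|B|})^u$ terms with a given $u$. By balance, each has mean of modulus at most $e_u$. Restoring $x$ changes the total by at most $n^{-5}$, so
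$$|\mathbb E_\xi g_B|\le2(4k2^{|B|}\Delta/\alpha)^d+n^{-5}\le n^{-4}.$$
For $|B|=1$ only the condition $|\sum\sigma_i|\le\Delta n$ was used. Thus $|\mathbb E_\xi g(\xi,T)|\le n^{-4}$ for every $T\in\mathcal T$.

For the second bound, let $1\le|A|\le\sqrt L$. By balance, the fraction of free coordinates lying in $\bigcap_{a\in A}T_a$ is at most
$$(1-\alpha)^{|A|}+2^{|A|}\Delta/\alpha\le(1-\alpha/2)^{|A|}.$$
The probability that $\xi$ is regular and lies in this intersection is therefore at most $\beta^{|A|}$. Multiplying out $|g_a|\le1[\xi\subseteq T_a]+\beta$ for regular $\xi$ completes the proof of (A3).

Apply (A2) with $t=d$. For a balanced tuple and any $B$, (A3) yields
$$\mathbb E\prod_{a\in B}w_a=\Big[\mathbb E_\xi\prod_{a\in B}(1-g_a)\Big]^M\le(1+n^{-3})^M\le2.\tag{A4}$$

**(iii) Unbalanced tuples.** Let $P'$ be $P$ conditioned on the values of at most $L^3$ coordinates, so that $P'\le\alpha^{-L^3}P$. We claim that, for every $B$,
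$$\int_{\text{unbalanced tuples in }\mathcal T^m}\mathbb E\prod_{a\in B}w_a\ dP'^{\otimes m}\le e^{-\sqrt n}.\tag{A5}$$

Call an index $a$ *close* if $|T_a\triangle T_{a'}|\le\gamma n$ for some $a'<a$. Put $u_a=-\ell_a$ for close indices and $u_a=g_a$ for the others, so that $1-g_a\le1-u_a$.

On $\mathcal T$ we have $\mathbb E_\xi1[\xi\subseteq T]\le(1+o(1))\delta$. Hence $-\mathbb E_\xi u_a$ is at most $(1+o(1))\delta+n^{-4}$ for close indices and at most $n^{-4}$ for the others.

Two distinct indices that are not close have $|T_a\cap T_{a'}|\le(1-\gamma/3)\bar pn$. So $\xi$ lies in both sets with probability at most $\beta\delta$. Using also $|\ell|\le\beta$ and $\mathbb E_\xi|\ell|\le(k/\alpha)^d\delta$, we obtain $\mathbb E_\xi|u_au_{a'}|=O(k^d\beta\delta)$ for all $a\ne a'$.

Since $M\delta\le n$, inequality (A2) with $t=2$ shows that a tuple with $z$ close indices satisfies
$$\mathbb E\prod_{a\in B}w_a\le\exp\big[z(M\delta+o(n))+n^{1-b/2}\big].$$

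Given the earlier sets, the $P'$-probability that $T_a\in\mathcal T$ and $a$ is close is at most $\exp[h(\gamma)n-\sum h(p_i)+o(n)]$. By (3.1), the tuples with $z\ge1$ therefore contribute at most
$$e^{n^{1-b/2}}\sum_{z\ge1}(me^{-\alpha n/3})^z.$$

Each sum in the definition of balance has independent terms in $[-1,1]$, all but at most $L^3$ of which have mean zero. By Hoeffding's inequality, the unbalanced tuples with $z=0$ contribute at most
$$2^{m+1}(m+1)\exp\big[n^{1-b/2}-n^{1-b/3}/3\big].$$
These two bounds prove (A5).

**(iv) An upper estimate.** Take $m=\lceil L^9\rceil$. By (A4) and (A5), $\mathbb E(\int w_\emptyset\,dP')^m\le3$. There are $\exp O(L^4)$ choices of $P'$, whereas $(1+\varepsilon)^m\ge\exp(L^5/2)$. By Markov's inequality, except with probability $n^{-\omega(1)}$,
$$\int w_\emptyset\,dP'\le1+\varepsilon\qquad\text{for all }P'.\tag{A6}$$

**(v) A lower estimate.** Suppose $P(x\subseteq T)>0$ and let $P'=P(\,\cdot\mid x\subseteq T)$. For a fixed function $0\le\varphi\le1$ put
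$$U=\int_{\mathcal T}\varphi\,(w_x-1)\,dP'.$$
With $m=2\lceil L^2\rceil$ and $R=L^5$, we show that
$$\mathbb EU^m\le\int_{\mathcal T^m}\Big|\mathbb E\prod_a(w_a-1)\Big|\,dP'^{\otimes m}\le3R^{-m}.\tag{A7}$$

By (A5), unbalanced tuples contribute at most $2^me^{-\sqrt n}$.

Call a tuple *crowded* if some retained $\xi$ lies in at least $t=\lceil L^{5/4}\rceil$ of its sets. A retained $\xi$ has at least $\eta k$ free elements outside $x$, so $P'(\xi\subseteq T)\le\beta$. By (A4), balanced crowded tuples contribute at most
$$2^{m+1}n^k(m\beta)^t\le\exp(-cL^{9/4}).$$
Both contributions are $o(R^{-m})$.

For a balanced tuple that is not crowded, we have
$$\sum_{B\ne\emptyset}R^{|B|}|\mathbb E_\xi g_B|\le n^{-3}.\tag{A8}$$
To verify this, put $u=\lfloor\sqrt L\rfloor$. By (A3), the terms with $|B|<d$ total at most $(mR)^dn^{-4}$, and those with $d\le|B|<u$ total at most $2(2mR\beta)^d$.

Group the remaining terms by their first $u$ indices. Since the tuple is not crowded, $\prod_a(1+R|g_a|)\le2(1+R)^t$ for every $\xi$. These terms therefore total at most
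$$2(1+R)^t(2mR\beta)^u\le\exp(-cL^{3/2}),$$
which proves (A8).

Consider the polynomial
$$f(z_1,\dots,z_m)=\Big[\mathbb E_\xi\prod_a(1-z_ag_a)\Big]^M.$$
Its value at the indicator vector of $B$ is $\mathbb E\prod_{a\in B}w_a$. By inclusion and exclusion, $\mathbb E\prod_a(w_a-1)$ is the sum of the coefficients of those monomials that contain every variable. Such monomials have degree at least $m$.

By (A8), the absolute coefficients of $f$, each multiplied by $R^{\text{degree}}$, sum to at most $(1+n^{-3})^M\le2$. Hence $|\mathbb E\prod_a(w_a-1)|\le2R^{-m}$, and (A7) follows.

Since $m$ is even, $\Pr(|U|>\varepsilon)\le3L^{-m}$. Let $\varphi$ range over the indicators that $T$ contains none of a list of at most $K$ given $k$-sets. There are only $\exp O(L^2)$ pairs $(x,\varphi)$. So, except with probability $n^{-\omega(1)}$, all of them satisfy
$$\int\varphi\,w_x\,dP'\ge\int\varphi\,dP'-2\varepsilon.\tag{A9}$$

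**(vi) The law $Q$.** Suppose that (A6) and (A9) hold. Then $Z=\int w_\emptyset\,dP$ lies in $[1-2\varepsilon,1+\varepsilon]$. Put $Q_0=w_\emptyset P/Z$. By (A6),
$$Q_0(A)\le(1+4\varepsilon)P(A)\tag{A10}$$
for subcubes prescribing at most $L^3$ coordinates. Applied to both values of one coordinate, this gives $|Q_0(i\in T)-p_i|\le4\varepsilon$.

Let $x$ have at most $K$ near memory states, and let $\varphi$ indicate that $T$ contains none of them. Then $w_\emptyset\ge(1-\beta)^K\varphi w_x$.

If $P(x\subseteq T,\varphi=1)>0$, each near memory state has an element outside $x$ with $p_i<1$. Excluding one such element from each shows that $\int\varphi\,dP'\ge\alpha^K$. Thus (A9) gives
$$Q_0(x\subseteq T)\ge(1-O(\varepsilon))\,P(x\subseteq T,\varphi=1),\tag{A11}$$
which is trivial when the right side vanishes.

Finally, $1-g\le\beta$ on regular $\xi\subseteq T$ when $x=\emptyset$. Independence of the memory states and (A1) give
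$$\mathbb E\int w_\emptyset\sum_\mu1[\xi^\mu\subseteq T]\,dP\le M(1+n^{-4})^M\cdot2\beta\delta\le4n^{1-b}.\tag{A12}$$

It remains to make the marginals exact. Carry out the whole construction with $p_i+4\varepsilon$ in place of $p_i$ at the free coordinates. The hypotheses persist with $\alpha/2$ in place of $\alpha$, and now $p_i\le Q_0(i\in T)\le p_i+8\varepsilon$.

Draw $T$ from $Q_0$, and delete each free $i$ independently with probability $1-p_i/Q_0(i\in T)=O(\varepsilon)$. Let $Q$ be the resulting law. If (A6) or (A9) fails, let $Q=P$.

Property (a) holds by construction. Property (b) follows from (A12), because deletion creates no inclusions and the failure event has probability $n^{-\omega(1)}$.

For events depending on $u\le L^3$ coordinates, the shift and the deletion change the bounds (A10) and (A11) by factors $1+O(u\varepsilon)$. Taking $u\le(K+1)k$ gives (d). We also obtain $Q(A)\le2P(A)$ for subcubes prescribing at most $L^3$ free coordinates. A subcube prescribing more lies in one that prescribes exactly $\lfloor L^3\rfloor$, so its $Q$-probability is at most $2(1-\alpha)^{\lfloor L^3\rfloor}$. This gives (c). □

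## Appendix 2

Both propositions are immediate when $c_{jj}=k$. We therefore let $G_0$ be the clipped Hebb graph.

*Proof of proposition 2.* Fix $X$. Condition on all traces $\xi^\mu\cap X$ and on the whole of each memory state near $X$. It suffices to treat conditions compatible with (S1) and (S2). Discard the $O(k)$ neurons $j$ lying in near memory states. For the other $j\in V_1\setminus X$ put $Y_j=\prod_{i\in X}\pi_{ij}\in[0,1]$.

The memory states with trace $\{i\}$ join $i$ to $j$ with probability $q_0+O(n^{-1/3})$, independently for different $i$. If only these states were present, we would have
$$\mathbb EY_j=(1+o(1))\prod_{i\in X}q_{ij},\qquad\mathbb EY_j^2\le\big(q_0+(1-q_0)\rho^2+o(1)\big)^k\le n^{-1-c}.\tag{A13}$$
The last step uses $q_0+(1-q_0)\rho^2<q$.

By (S2), there are $O(L^3)$ further states with traces of size between 2 and $\eta k$. Each contains $j$ independently with probability at most $2k/n$, and then multiplies $Y_j$ by at most $(\rho/2)^{-\eta k}\le n^{1/4}$. They change both moments by a factor $1+o(1)$, so (A13) remains valid.

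The membership indicators of independent uniform subsets of prescribed sizes are negatively associated [11]. Consequently, non-negative functions of disjoint groups of them, all increasing or all decreasing, satisfy $\mathbb E\prod f_j\le\prod\mathbb Ef_j$.

Apply this to $e^{\theta Y_j}$ with $\theta=\pm cL/2$, where $c$ is the constant in (A13). Since $e^{\theta Y}\le1+\theta Y+\theta^2e^{|\theta|}Y^2$ on $[0,1]$,
$$\mathbb E\exp\Big[\theta\sum_j(Y_j-\mathbb EY_j)\Big]\le\exp(\theta^2n^{-c/2})\le2.$$
A deviation exceeding $L^{3/2}$ therefore has probability at most $4\exp(-cL^{5/2}/2)$. There are $\exp O(L^2)$ sets $X$, and $\nu(X)=O(k^2)$. A union bound finishes the proof. □

*Proof of proposition 3.* Fix $x$ and average over the memory states as well. Being a clique is preserved when memory states are added. At the cost of a factor 2 we may therefore replace $M$ by a Poisson variable of mean $M$. The numbers of memory states with the different traces $y\subseteq x$ are then independent Poisson variables, with means at most $M(k/n)^{|y|}$.

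The traces of size two and the added synapses connect each pair in both directions with probability at most $\tilde r=r+o(1)$, independently over pairs. A trace of size $t\ge3$ supplies at most $\binom t2$ further pairs. Hence
$$\mathbb E\,{\Pr}^*(x\text{ is a clique})\le2\,\tilde r^{\binom k2}\exp\Big[\sum_{t=3}^k\binom ktM(k/n)^t\,\tilde r^{-\binom t2}\Big].$$

In both classes $r>q^2$, so $\tilde r^{-k/2}\le n^{1-c}$. The terms with $3\le t\le6/c$ are at most $n^{-1+o(1)}$. Each later term is at most $n^2(k^2n^{-c})^t\le1/n$. The sum in the exponent is thus $o(1)$.

Multiplying by $\binom nk\le\exp[k^2\ln(1/q)+o(k^2)]$ and applying Markov's inequality proves the proposition. □
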